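# What One Decision Boundary Reveals: Smoothed Query Complexity of Functional Backdoor Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

For some response tables, finding any working backdoor trigger takes a number of label queries linear in the number $H$ of possible victim models. We ask when this can happen for neural networks whose inputs can be varied continuously. Take a known family of $H$ feedforward networks that differ in their hidden layers, and add one public, arbitrarily small random perturbation to all their weights. Suppose the activation is non-flat, as leaky ReLU, tanh and GELU are. We prove that, almost surely, once two different labels have been observed, $\lceil\log_2H\rceil$ further label queries identify the victim. This holds at every depth, and the target label never has to appear. The bits of precision needed grow like depth times $\log H$, plus terms depending on the weights, activation and perturbation. The query bound is tight up to an additive constant, and it fails for ReLU, where $\Omega(H)$ queries can be necessary even if logits are returned. For two-class polynomial networks we also allow unknown real weights and secret noise. Given one input of each class, polynomially many label queries in the size and degree then recover a working trigger, provided these inputs and some trigger have a margin. All results count queries, not computation.

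## 1 Introduction

Black-box trigger inversion searches for a transformation that forces a suspicious classifier to predict a target class (Wang et al., 2019; Dong et al., 2021; Guo et al., 2022). Attacks resist it by shrinking the set of working triggers (Zhu et al., 2024; Qiu et al., 2024). When that set is exponentially small, the defender almost never sees the target label and must learn from the other labels.

Hwang and Seok (2026) showed that these labels can decide the cost of recovery. Their FAST and SLOW families have the same attack success rates (ASR) and response marginals, but need $\Theta(\log H)$ and $\Theta(H)$ queries. Both families are defined by prescribing a label for each entry of a finite trigger codebook. This leaves open which behavior occurs when the attacker chooses network weights and the defender may query between codebook entries.

We show that the answer depends on the activation. With ReLU, a backdoor unit can be exactly silent away from its trigger. With a non-flat activation, a small random perturbation of the weights carries a trace of every hidden unit to every decision boundary. No victim in a finite family can cancel this trace. The defender can then recover the backdoor by locating a single boundary, even one between two non-target classes.

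**Our contributions.**

- For any known finite family of publicly perturbed non-flat networks with distinct hidden layers, we show that $\lceil\log_2H\rceil$ queries suffice after two different labels are seen, and we bound their precision (Theorem 1). This determines the optimal budget up to an additive $\lceil\log_2H\rceil$ (Corollary 1).
- We apply this to fine-tuning. If an attacker changes $P'$ hidden parameters of a public perturbed base model by $b$-bit amounts, then $bP'$ further queries suffice, even if the attacker has seen the perturbation (Corollary 2).
- We give one family whose budget is $\log_2H+O(1)$, and which becomes $\Omega(H)$ if we remove the perturbation, switch to binary feedback, or replace leaky ReLU by ReLU (Theorem 2).
- For two-class polynomial networks, we remove both the finite family and the public knowledge of the perturbation. Under margin assumptions, the query count and precision are polynomial in the size and degree (Theorem 3).

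For large families the required precision is far beyond ordinary floating-point formats. The upper bounds describe what labels reveal in principle, and are not a deployable defense.

## 2 Related Work

**Trigger inversion and its limits.** Hwang and Seok (2026) define the recovery budget used here. Their lower bound concerns a fixed codebook and their trained models use ReLU, so our upper bounds do not contradict it. Goldwasser et al. (2022) construct backdoors that efficient algorithms cannot detect, and Wurm (2026) proves that deciding whether a ReLU network has a trigger is $\Sigma_2^{\mathrm P}$-complete. We leave computation unrestricted. Cloud et al. (2025) observe a related leak, in which traits pass through unrelated outputs between models sharing an initialization.

**Extraction and fingerprinting.** Boundary search goes back at least to Lowd and Meek (2005), and is used to fingerprint known models (Cao et al., 2021). Carlini et al. (2025) extract real ReLU weights from labels by finding where individual units switch state. Ito et al. (2025) show that reaching such points can take exponentially many queries as depth grows. Theorem 1 needs a finite family and covers different activations, but no unit has to switch state. Fefferman (1994) and Sontag (2002) prove identifiability from exact real-valued outputs.

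**Adaptive search and smoothed analysis.** Nowak (2011) shows that binary search takes $O(\log H)$ queries when suitable neighboring queries differ on few hypotheses. Lemma 1 is a version of his argument. Our work is to establish this property, with explicit precision, for deep networks chosen by an attacker. The perturbation model follows Spielman and Teng (2004). Gamarnik and Zadik (2018) exploit, in linear regression, the fact that one generic precise measurement can encode a discrete vector. Theorem 3 reconstructs a plane curve from one branch, an idea from polynomial factorization (Kaltofen, 1985).

## 3 Functional Recovery in Perturbed Networks

### 3.1 Recovery and Contrast Budgets

The defender queries points of $X=[-1,1]^d$ with dyadic rational coordinates. With chosen sources, a point is a whole image. With a singleton source, it is the content of a patch, and the other pixels are absorbed into the first-layer biases. Label feedback returns the predicted class. Binary feedback only reports whether that class is the target $t$.

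The transformations and the source distribution are public. For a victim $h$, let $F(h)\ne\varnothing$ be the set of triggers with ASR at least $\tau$.

**Definition 1 (Budgets).** The *recovery budget* $Q^\star(\delta)$ is the least $q$ for which some adaptive randomized algorithm, on every victim $h$, uses at most $q$ queries and outputs an element of $F(h)$ with probability at least $1-\delta$. The *contrast budget* $Q^\circ(\delta)$ is defined in the same way, except that a run also succeeds if it observes two different responses.

The contrast problem has almost no adaptivity. Until a run succeeds by contrast, every response repeats the first one.

### 3.2 Networks and Perturbations

A network has $L\ge1$ hidden layers, $K\ge2$ classes and $P$ parameters. It computes
$$a^0=x,\qquad u^\ell=W^\ell a^{\ell-1}+b^\ell,\qquad a^\ell=\varphi_\ell(u^\ell),\qquad s=W^{L+1}a^L+b^{L+1},$$
and predicts the class with the largest logit, breaking ties by a fixed rule.

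Fix arbitrary vectors $\theta_1,\dots,\theta_H\in\mathbb R^P$. Victim $h$ is the classifier $f_h$ with parameters $\theta_h+\xi$, where $\xi$ is uniform on $[-\sigma,\sigma]^P$ and $\sigma\le1$. The same $\xi$ is used for all victims. The defender knows $\xi$ and the family, but not $h$. One can view $\xi$ as the low-order digits of a public base model from which all victims are fine-tuned.

Three constants affect only the precision:

- $R$ bounds every hidden pre-activation in absolute value, over all victims, inputs and perturbations.
- $G\ge1$ is a common Lipschitz constant, in the sup norm on $X$, for all logit differences.
- $\Delta\le1$ is a positive lower bound on every nonzero difference $|\theta_{h,i}-\theta_{g,i}|$.

**Definition 2 (Non-flat activation).** A locally Lipschitz function $\varphi$ is *$\kappa$-non-flat*, for $\kappa\in(0,1]$, if there is $u_0\in[-\infty,\infty)$ such that
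$$\operatorname{sgn}(u-u_0)\,\varphi'(u)\ \ge\ \kappa\min\{1,|u-u_0|\}\qquad\text{for almost every }u\in[-R,R].$$

Taking $u_0=-\infty$ covers the identity and leaky ReLU, with $\kappa$ the smaller slope. It also covers tanh, sigmoid, softplus and ELU, with $\kappa=e^{-O(R+1)}$. The derivatives of SiLU and GELU are
$$\frac{e^u}{(1+e^u)^2}\,(1+e^u+u)\qquad\text{and}\qquad\Phi'(u)\Big(\frac{\Phi(u)}{\Phi'(u)}+u\Big),$$
where $\Phi$ is the normal distribution function. Each last factor has derivative at least one, so both activations qualify with $\kappa=e^{-O(R^2+1)}$. ReLU does not qualify.

## 4 Logarithmic Recovery from One Boundary

### 4.1 The Query Bound

**Theorem 1 (Recovery from any boundary).** Suppose that $\sigma>0$, that all activations are $\kappa$-non-flat, and that any two victims differ in some hidden layer. Let $\mathcal A\subset X$ be a finite set whose coordinates are multiples of $2^{-b}$, and let $\delta_0\in(0,1/2)$. There is
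$$B=O\Big(b+\log\frac1\Delta+L\log\frac{|\mathcal A|HKGL}{\kappa\sigma\delta_0}\Big)$$
such that the following holds with probability at least $1-\delta_0$ over $\xi$.

For all $x,x'\in\mathcal A$ and every label $y$, a deterministic strategy with at most $\lceil\log_2H\rceil$ queries identifies every victim satisfying $f_h(x)=y\ne f_h(x')$. The strategy uses only whether each response equals $y$. Its query coordinates are multiples of $2^{-B}$, and it remains correct if logits are computed with errors up to $2^{-B}$.

The proof follows the first difference between two victims through the network. A random bias keeps the activation from erasing it, and a random outgoing weight keeps the next layer from cancelling it. Each layer costs an additive number of bits. It follows that no two victims change label at nearly the same point of a suitable path from $x$ to $x'$. Some point on the path therefore splits the remaining victims in half. The details are in Appendices A.1–A.3.

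The same proof covers residual connections and convolutions with per-unit biases, as explained after Lemma 3. For analytic models, including those with softmax attention, it is enough to randomize the output layer, although we then have no precision bound.

**Proposition 1 (Analytic architectures).** Let $s_1,\dots,s_H$ be distinct vector-valued maps on $X$, each real-analytic on a neighborhood of $X$. Let victim $h$ have logits $As_h+c$, where the public pair $(A,c)$ has a density. Almost surely, for all dyadic $x,x'$, the query bound of Theorem 1 holds.

### 4.2 What Determines the Budget

**Corollary 1 (Additive characterization).** Under the assumptions of Theorem 1 or Proposition 1, almost surely, for every $\delta\in[0,1)$ and either feedback type,
$$Q^\circ(\delta)\ \le\ Q^\star(\delta)\ \le\ Q^\circ(\delta)+\lceil\log_2H\rceil.$$
Suppose also that, under some public query distribution, no victim gives any one response with probability above $1-\beta$. Then for $\delta>0$,
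$$Q^\star(\delta)\le1+\lceil\beta^{-1}\ln(1/\delta)\rceil+\lceil\log_2H\rceil.$$

Under label feedback, the last bound does not involve the size of the target region. With chosen sources, two images that every victim classifies differently give $Q^\star(0)\le2+\lceil\log_2H\rceil$. Thus the linear behavior of SLOW cannot occur for such families.

**Corollary 2 (Quantized fine-tuning).** Let a public base model with non-flat activations be perturbed by $\xi$, with $\sigma>0$. An attacker who knows $\xi$ adds arbitrary $b$-bit fixed-point numbers to $P'$ specified hidden parameters. Almost surely, once two different labels have been seen, $bP'$ further queries determine the modified model.

If the weights are at most $2^b$ in absolute value, the activations are $O(1)$-Lipschitz, and the two initial inputs have $b$-bit coordinates, then with probability $1-\delta_0$ it suffices to use $\operatorname{poly}(P,b,\log\frac1{\kappa\sigma\delta_0})$ bits of precision.

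The restriction to hidden parameters matters, since the target row of the output layer does not affect comparisons between other classes. Appending a perturbed identity layer makes the original output layer hidden, and the corollary then applies to all original parameters.

### 4.3 Tightness and the Role of the Activation

**Theorem 2 (One family, two regimes).** For every $n\ge8$ there are $H\ge e^{n/8}$ parameter vectors for a network with $n+1$ inputs, three hidden units and three classes, with the following properties. Use a singleton source, the activation $\max\{u,\lambda u\}$ with $0\le\lambda\le1/2$, and $0\le\sigma\le1/(1000(n+2))$.

(a) If $\lambda>0$ and $\sigma>0$, then almost surely, under label feedback,
$$\log_2(H+1)-1\le Q^\star(0)\le\lceil\log_2H\rceil.$$

(b) For every $\xi$, we have $Q^\star(\delta)\ge(1-\delta)H-1$ in each of three cases: under binary feedback; under label feedback with $\sigma=0$; and with $\lambda=0$, even if all logits are returned.

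Non-target labels therefore give an exponential advantage here without any prescribed response table. The perturbation alone creates the advantage, and it disappears exactly at slope zero.

## 5 Unknown Real Weights

Theorem 1 compares finitely many known networks. We now give the defender only the architecture, and keep both the weights and the noise secret.

Consider a two-class model that predicts $t$ exactly when $S(\theta,x)>0$. Here $S$ is an integer polynomial in $\theta\in[-1,1]^P$ and $x\in X$, with $d\ge2$. Larger weights are handled by an integer rescaling. Let $D\ge1$ be the degree of $S$ in $x$. Call $S$ *admissible* if $S(\theta,\cdot)$ is irreducible over $\mathbb C$ and has degree $D$ for at least one $\theta\in\mathbb C^P$.

**Theorem 3 (Recovery under secret noise).** Let $S$ be admissible and $\sigma,\gamma,\delta\in(0,1)$. Let $M\ge2$ bound $P$, $d$, the total degree of $S$, the base-two logarithm of the sum of its absolute coefficients, and $\log_2(1/(\sigma\gamma\delta))$.

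Let $\theta$ be uniform on an unknown cube of half-width $\sigma$ inside $[-1,1]^P$. Suppose the defender has inputs $x_+,x_-$ with $S(\theta,x_+)\ge\gamma$ and $S(\theta,x_-)\le-\gamma$ throughout that cube. Then $\operatorname{poly}(M)$ label queries with $\operatorname{poly}(M)$-bit coordinates produce, with probability at least $1-\delta$, a set $\widehat X$ satisfying
$$\{x\in X:S(\theta,x)\ge\gamma\}\ \subseteq\ \widehat X\ \subseteq\ \{x\in X:S(\theta,x)>0\}.$$
In particular, if some trigger gives score at least $\gamma$ on a $\tau$ fraction of sources, the defender finds a trigger with ASR at least $\tau$.

The backdoor region may be tiny and disconnected from the boundary that the defender sees. The noise makes the two regions part of one irreducible hypersurface. Labels near one boundary point then determine the score at distant points, up to a common scale (Lemma 5).

**Proposition 2 (Polynomial networks).** A fully connected network with $d\ge2$, with $L$ hidden layers of width at least two, and with an integer polynomial activation of degree $q\ge2$, has an admissible score. One can take $M$ polynomial in $P$, $q^L$, $\log(1/(\sigma\gamma\delta))$ and the logarithms of the weight and coefficient bounds. Without noise, recovery can require $e^{\Omega(d)}$ queries even for $L=1$, $q=2$ and $\gamma=1/5$.

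## 6 Conclusion

For finite families of publicly perturbed non-flat networks with distinct hidden layers, recovery costs at most $\lceil\log_2H\rceil$ queries more than provoking two different responses. ReLU networks can still force linear search. For two-class polynomial networks, secret noise gives a bound polynomial in size and degree even with unknown real weights. We have not proved this last statement for deep tanh or GELU networks, and that case remains open.

## Reproducibility Statement

The paper contains no experiments. Appendix A proves all stated results, using the classical theorems of Bézout, Bertini and Rouché in Section A.6.

## References

- X. Cao, J. Jia, N. Z. Gong. IPGuard: Protecting intellectual property of deep neural networks via fingerprinting the classification boundary. AsiaCCS, 2021.
- N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. EUROCRYPT, 2025.
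- A. Cloud et al. Subliminal learning. arXiv:2507.14805, 2025.
- Y. Dong et al. Black-box detection of backdoor attacks with limited information and data. ICCV, 2021.
- C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10, 1994.
- D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. NeurIPS, 2018.
- S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.
- J. Guo, A. Li, C. Liu. AEVA: Black-box backdoor detection using adversarial extreme value analysis. ICLR, 2022.
- Y. Hwang, B. Seok. What response marginals miss: Adaptive query complexity of functional backdoor recovery. arXiv:2610.07771, 2026.
- A. Ito, T. Miura, Y. Todo. Is the hard-label cryptanalytic model extraction really polynomial? arXiv:2510.06692, 2025.
- J.-P. Jouanolou. *Théorèmes de Bertini et applications*. Birkhäuser, 1983.
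- E. Kaltofen. Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization. SIAM J. Comput. 14, 1985.
- D. Lowd, C. Meek. Adversarial learning. KDD, 2005.
- R. Nowak. The geometry of generalized binary search. IEEE Trans. Inf. Theory 57, 2011.
- H. Qiu et al. BELT: Old-school backdoor attacks can evade the state-of-the-art defense with backdoor exclusivity lifting. IEEE S&P, 2024.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. 12, 2002.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM 51, 2004.
- B. Wang et al. Neural Cleanse. IEEE S&P, 2019.
- A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768, 2026.
- R. Zhu et al. Gradient shaping: Enhancing backdoor attack against reverse engineering. NDSS, 2024.

## A Proofs of Results

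### A.1 Halving along a Path

A victim is *$\varepsilon$-tied* at an input if two of its logits differ by at most $\varepsilon$. A finite sequence of inputs is an *$\varepsilon$-separating path* if:

- (P1) each logit difference of each victim changes by at most $\varepsilon$ between consecutive points;
- (P2) at each point, at most one victim is $2\varepsilon$-tied;
- (P3) no victim is $\varepsilon$-tied at either endpoint.

**Lemma 1.** If an $\varepsilon$-separating path joins $x$ to $x'$, then $\lceil\log_2H\rceil$ queries on it identify every victim with $f_h(x)=y\ne f_h(x')$. Only the indicator of $y$ is needed, and logit errors up to $\varepsilon/2$ are allowed.

*Proof.* Call a point *safe* if no victim is $\varepsilon$-tied there. The endpoints are safe, and the allowed errors do not change a response at a safe point.

If a victim changes label between consecutive points, then by (P1) it is $\varepsilon$-tied at both. Consider a maximal run of unsafe points. A victim that is $\varepsilon$-tied at one point is $2\varepsilon$-tied at its neighbors. By (P2), the same single victim is therefore $\varepsilon$-tied throughout the run. Hence at most one victim changes label between consecutive safe points.

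Let $V$ be the set of victims satisfying the endpoint condition and consistent with the responses so far. Along the safe points, the number of members of $V$ predicting $y$ moves from $|V|$ to $0$ in steps of size at most one. Query a safe point where it equals $\lfloor|V|/2\rfloor$. Either answer leaves at most $\lceil|V|/2\rceil$ victims. Repeating this $\lceil\log_2H\rceil$ times leaves one. ∎

### A.2 Differences Survive Every Layer

Fix a power of two $p\le1/2$, and put $r=p\sigma$.

**Lemma 2.** Let $\varphi$ be $\kappa$-non-flat, and let $U$ be uniform on an interval $I\subseteq[-R,R]$ of length $2\sigma$.

(a) For every real $c$, $\ \Pr[|\varphi(U)-c|<\kappa r^2]\le3p$.

(b) If $0<\eta\le1$, $|e|\ge\eta$ and $I+e\subseteq[-R,R]$, then $\Pr[|\varphi(U+e)-\varphi(U)|<\kappa r^2\eta]\le3p$.

*Proof.* (a) The event $|U-u_0|<r$ has probability at most $p$. On either side of this interval, $\varphi$ is monotone with absolute slope at least $\kappa r$. Each side contributes a set of length at most $2r$, hence probability at most $p$.

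(b) By symmetry assume $e>0$. With probability at least $1-2p$, both $U$ and $U+e$ are at distance at least $r$ from $u_0$. If they are on the same side, the difference is at least $\kappa r\eta$ in absolute value. The values of $U$ for which they are on opposite sides form an interval. There $\varphi(U+e)-\varphi(U)$ has derivative at least $2\kappa r$, so it is smaller than $\kappa r^2\eta$ in absolute value on a set of length at most $r$. ∎

Let $\zeta\in X$ be independent of $\xi$, with independent coordinates uniform on the $1/p$ odd multiples of $p$ in $[-1,1]$. Define
$$x_\alpha=(1-\alpha)x+\alpha\zeta,\qquad\eta=\Delta(\kappa r^3)^{L+1}.$$

**Lemma 3.** Fix $x\in X$, $\alpha\in[p,1]$, classes $i\ne j$, and victims $h,g$ that differ in a hidden layer. Write $m_h=s_{h,i}(x_\alpha)-s_{h,j}(x_\alpha)$. Then $m_h-m_g$ does not depend on the noise in the output biases, and
$$\Pr_{\xi,\zeta}[|m_h-m_g|<\eta]\le7Lp.$$

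*Proof.* The first claim holds because the common output-bias noise cancels.

*The first difference.* Let $\ell$ be the first layer in which the victims differ, and choose a unit $v$ there with different incoming parameters. Its inputs $a_w$ agree in the two networks. Its two pre-activations therefore differ by
$$e=\sum_wc_wa_w+c_0,$$
where the coefficients are differences of $\theta_h$ and $\theta_g$.

If all $c_w$ vanish, then $|e|\ge\Delta$. Otherwise fix $w$ with $|c_w|\ge\Delta$.

- If $\ell\ge2$, condition on everything except the bias noise of unit $w$. No other unit in its layer depends on this noise. Lemma 2(a) gives $|e|\ge\Delta\kappa r^2$ with probability at least $1-3p$.
- If $\ell=1$, then $e$ is affine in $\zeta_w$ with absolute slope at least $\Delta p$. Thus $|e|<\Delta p^2$ confines $\zeta_w$ to an open interval of length at most $2p$, which has probability at most $p$.

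In all cases, $|e|\ge\Delta\kappa r^2$ with probability at least $1-3p$.

*Passing one layer.* Suppose the pre-activations of $v$ differ by $e$, with $|e|\ge\eta'$ and $\eta'\le1$. Neither $e$ nor the earlier events depend on the bias noise of $v$. Revealing this noise last within the layer, Lemma 2(b) gives
$$|a_{h,v}-a_{g,v}|\ge\kappa r^2\eta'$$
with conditional probability at least $1-3p$.

Choose a unit $v'$ in the next layer that reads $v$. The difference of its pre-activations is
$$\xi_{v'v}(a_{h,v}-a_{g,v})+\text{terms not involving }\xi_{v'v}.$$
The variable $\xi_{v'v}$ is independent of the earlier layers. Hence this difference has absolute value at least $\kappa r^3\eta'$ with conditional probability at least $1-p$. When $v$ is in layer $L$, the same argument applies to $m_h-m_g$, using $\xi_{iv}$.

There are at most $L$ such steps. The final difference is at least $\Delta\kappa r^2(\kappa r^3)^L\ge\eta$, except with probability $3p+4Lp\le7Lp$. ∎

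This proof allows units in one hidden layer to share weights, provided each unit has its own bias, uses each weight at most once, and feeds some unit of the next layer. It also allows a fixed Lipschitz function of earlier layers to be added to a hidden pre-activation.

### A.3 Proof of Theorem 1

Let $p$ be the largest power of two satisfying
$$p\le\frac{\delta_0\sigma}{65|\mathcal A|H^2K^4GL}.$$
Set $\varepsilon=\eta/8$, so that $2\varepsilon/\sigma\le p$. Let $n$ be a power of two with $2G/\varepsilon\le n\le4G/\varepsilon$.

For $x,x'\in\mathcal A$, take the path from $x$ to $\zeta$ to $x'$, dividing each segment into $n$ equal steps. Each step has sup norm at most $2/n$, so (P1) holds.

Conditional on everything except one of its two output biases, a logit difference is uniform on an interval of length $2\sigma$. It therefore has absolute value at most $2\varepsilon$ with probability at most $2\varepsilon/\sigma$. It follows that some victim is $2\varepsilon$-tied at some point of $\mathcal A$ with probability at most $|\mathcal A|HK^2p$.

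Now fix $x\in\mathcal A$, victims $h\ne g$, one pair of classes for each victim, and $\alpha\in\{1/n,\dots,1\}$. We bound the probability that both logit differences at $x_\alpha$ have absolute value at most $2\varepsilon$.

- *Different class pairs.* The second pair contains an output bias absent from the first. The probability is at most $(2\varepsilon/\sigma)^2\le(2\varepsilon/\sigma)p$.
- *The same pair, with $\alpha\ge p$.* The event implies $|m_h-m_g|\le4\varepsilon<\eta$. By Lemma 3, this has probability at most $7Lp$ and does not depend on the output biases. Revealing those biases last gives the bound $(2\varepsilon/\sigma)\,7Lp$.
- *The same pair, with $\alpha<p$.* The probability is at most $2\varepsilon/\sigma$, and there are at most $pn$ such values of $\alpha$.

The sum over $\alpha$ is at most
$$n\,\frac{2\varepsilon}{\sigma}\,(7L+1)p\le\frac{64GLp}{\sigma}.$$
A union bound over anchors, victims and class pairs shows that (P2) or (P3) fails on some path with probability at most $65|\mathcal A|H^2K^4GLp/\sigma\le\delta_0$.

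Consequently, with probability at least $1-\delta_0$ over $\xi$, some $\zeta$ makes all these paths separating. The defender knows $\xi$, selects such a $\zeta$, and applies Lemma 1.

The path coordinates need at most $b+\log_2(1/p)+\log_2n$ fractional bits. Since
$$\log(1/\varepsilon)=O\big(\log(1/\Delta)+L\log(1/(\kappa p\sigma))\big),$$
the stated value of $B$ covers both the queries and the error tolerance. ∎

### A.4 Proofs of Proposition 1 and the Corollaries

**Proposition 1.** Each $s_h-s_g$ is nonzero on a dense open subset of $X$. Choose a dyadic $\zeta$ at which all the $s_h$ differ. Fix a dyadic $x$ and consider the segment $[x,\zeta]$. We show that almost surely no two victims have exact ties at the same point.

For a common class pair $i,j$, such a point is a zero of $\langle A_i-A_j,s_h-s_g\rangle$. For almost every $A$, this analytic function is nonzero at $\zeta$, so it has finitely many zeros on the segment. Only finitely many values of $c_i-c_j$ produce a tie at one of them.

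For different class pairs, simultaneous ties force two linearly independent bias differences to lie on an analytic curve in the plane. This has probability zero. Ties at $x$ also have probability zero.

These statements hold simultaneously for the countably many dyadic $x$. By compactness, a sufficiently fine dyadic subdivision of $[x,\zeta]\cup[\zeta,x']$ is $\varepsilon$-separating for some $\varepsilon>0$. Lemma 1 applies. ∎

**Corollary 1.** Apply Theorem 1 to the full $2^{-b}$ grid and let $\delta_0\to0$. Intersecting over $b$ shows that its query bound holds almost surely for all dyadic pairs. Proposition 1 gives this directly.

Every recovery algorithm solves the contrast problem, which gives the lower bound. For the upper bound, run an optimal contrast algorithm and switch to the halving strategy when two responses differ. Under binary feedback, take $y=t$.

For the last claim, draw independent queries from the public distribution. After the first response, each later one differs from it with probability at least $\beta$. ∎

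**Corollary 2.** Take the family of all allowed updates. It is fixed before $\xi$ is drawn, and has $H\le2^{bP'}$ and $\Delta=2^{-b}$. The guarantee holds for all its members at once, so the attacker may choose after seeing $\xi$. For the precision bound, use $\log|\mathcal A|=O(db)$ and $\log G=O(L(b+\log P))$. ∎

### A.5 Proof of Theorem 2

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of $\{\pm1\}^n$. Greedy selection therefore gives $H\ge e^{n/8}$ words with pairwise distance at least $n/4$.

Write an input as $(z_0,z)$. Before perturbation, victim $w$ has pre-activations and logits
$$u_1=\frac{\langle w,z\rangle}{n}-0.8,\qquad u_2=z_0,\qquad u_3=-z_0,$$
$$s_t=30a_1-2,\qquad s_1=a_2,\qquad s_2=a_3.$$
The perturbation changes each pre-activation by at most $0.001$ and each logit by at most $0.04$.

Let $C_w=\{(z_0,z):\langle w,z\rangle\ge0.79n\}$. These sets are disjoint, because $\langle w+w',z\rangle\le1.5n$ for distinct words. Outside $C_w$, the perturbed $u_1$ is negative, so $s_t<-1.9$ while $\max\{s_1,s_2\}\ge-0.04$. At $(0,w)$ the target wins. Thus
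$$\varnothing\ne F(w)\subseteq C_w.$$
Every victim labels $(1,0)$ by $1$ and $(-1,0)$ by $2$.

(a) Theorem 1 applied to these two points gives the upper bound. For the lower bound, a zero-error algorithm on a finite family can be made deterministic by fixing its coins. Each query has two non-target outcomes, and its target outcome is possible for at most one victim. The number $T(q)$ of victims recoverable with $q$ queries satisfies $T(0)=1$ and $T(q)\le2T(q-1)+1$. Hence $H\le2^{q+1}-1$.

(b) In each case there is a reference response function, independent of $w$, that agrees with victim $w$ outside $C_w$.

- Under binary feedback it always says "non-target".
- When $\sigma=0$ it compares $s_1$ and $s_2$, which do not depend on $w$.
- When $\lambda=0$ it returns the logits with $a_1=0$.

Fix the algorithm's coins and run it on the reference responses. Its $q$ queries and its output meet at most $q+1$ of the sets $C_w$. Every other victim produces the same run, and the output fails for it. Averaging over the coins and victims gives $1-\delta\le(q+1)/H$. ∎

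### A.6 Proofs of Theorem 3 and Proposition 2

The *height* of a polynomial means the sum of its absolute coefficients. We begin with an elementary bound on small values.

**Lemma 4.** Let $E$ be a real polynomial in $n$ variables, of degree at most $k\ge1$ in each, with some coefficient of absolute value at least $a$. Let $Y_1,\dots,Y_n\in[-1,1]$ be independent, with densities at most $1/\sigma'$. For $r\in(0,1]$,
$$\Pr\big[|E(Y)|<a(r/4)^{nk}\big]\le nkr/\sigma'.$$

*Proof.* For $n=1$, suppose the set where $|E|<a(r/4)^k$ has length greater than $kr$. It then contains $k+1$ points with pairwise distances at least $r$. Lagrange interpolation makes every coefficient smaller than $(k+1)(2/r)^ka(r/4)^k\le a$, a contradiction.

For general $n$, expand in the last variable. Apply induction to a coefficient polynomial containing the large coefficient, and then apply the one-variable bound conditionally. ∎

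Let $\tilde x_-,\tilde x_+\in X$ have scores at most $-\gamma/2$ and at least $\gamma/2$, and lie at distance at least $2^{-\operatorname{poly}(M)}$ from $\partial X$. For $z\in X$, define
$$g(u,v)=S\big(\theta,\ \tilde x_-+v(\tilde x_+-\tilde x_-)+u(z-\tilde x_-)\big).$$
Then $g(1,0)/g(0,1)=S(\theta,z)/S(\theta,\tilde x_+)$.

**Lemma 5 (Scores from labels).** There is a nonzero integer polynomial $\mathcal R$ in $\theta,\tilde x_-,\tilde x_+,z$ and $\operatorname{poly}(M)$ auxiliary variables, with degree $\operatorname{poly}(M)$ and height $2^{\operatorname{poly}(M)}$, that has the following property. If $|\mathcal R|\ge2^{-k}$ for some auxiliary values in $[-1,1]$, then $\operatorname{poly}(M,k,j)$ label queries determine $g(1,0)/g(0,1)$ within $2^{-j}$. The coordinates $(u,v)$ of these queries have $\operatorname{poly}(M,k,j)$ bits.

*Proof.* **The certificate.** Put $n=D^2$ and $N=\binom{D+2}2$. Identify polynomials $E(u,v)$ of degree at most $D$ with their $N$ coefficients. Let $\mathcal L=g_v\partial_u-g_u\partial_v$, and let $\Omega(v)$ be the matrix of
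$$E\longmapsto\big((\mathcal L^iE)(0,v)\big)_{i=0}^{n}.$$
With symbolic matrices $A_1$ and $A_2$ of sizes $(N-1)\times(n+1)$ and $N\times(N-1)$, set
$$\mu(v)=g_v(0,v)\det\big(A_1\Omega(v)A_2\big).$$
Let $\mathcal R$ be the Sylvester resultant in $v$ of $g(0,v)$ and $\mu(v)$. Use formal degree $D$ for the first, and any positive $\operatorname{poly}(M)$ degree bound for the second. The construction uses polynomially many differentiations and two determinants of polynomial size. This gives the stated degree and height.

To see that $\mathcal R\ne0$, choose a complex $\theta$ witnessing admissibility. By Bertini's theorem (Jouanolou, 1983), a general plane section of a reduced irreducible hypersurface is reduced and irreducible of the same degree, and a general line meets it transversally. We may therefore choose the three points so that $g$ is irreducible of degree $D$ and $g(0,\cdot)$ has $D$ simple roots.

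Near each root $v_0$, the curve $g=0$ is a graph $v=\psi(u)$, on which $\mathcal L$ acts as $g_v\,d/du$. Hence $\Omega(v_0)E=0$ exactly when $E(u,\psi(u))$ vanishes at zero to order greater than $D^2$. By Bézout's theorem, $E$ then shares a factor with $g$, so it is a scalar multiple of $g$. Thus $\Omega(v_0)$ has rank $N-1$. General $A_1,A_2$ make $\mu$ nonzero at all $D$ roots, and the resultant is then nonzero.

**Conditioning.** Now take real parameters with $|\mathcal R|\ge2^{-k}$. Below, $C$ denotes computable bounds of the form $2^{\operatorname{poly}(M,k)}$, which may increase from line to line.

Bisection between $v=0$ and $v=1$, at $u=0$, approximates a real root $v_0$ of $g(0,\cdot)$. The cofactor identity for the Sylvester matrix writes $\mathcal R$ as a polynomial combination of $g(0,v)$ and $\mu(v)$, with coefficients of height at most $C$. Evaluating at $v_0$ gives $|\mu(v_0)|\ge1/C$.

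All matrix entries are at most $C$. So both $|g_v(0,v_0)|$ and the $(N-1)$st singular value of $\Omega(v_0)$ are at least some known $\nu=1/C$. Since $\mathcal Lg=0$, the kernel of $\Omega(v_0)$ is spanned by $g$.

**Sampling the branch.** Let $C_0\ge1$ bound the first and second derivatives of $g$ for complex $|u|,|v|\le2$. Choose $\varrho=1/C\le\nu/(4C_0)$, small enough that the queries below stay in $X$. If $|u|\le\nu\varrho/(8C_0)$ and $\varrho/2\le|v-v_0|\le2\varrho$, then
$$|g(u,v)-g_v(0,v_0)(v-v_0)|\le C_0|u|+\tfrac12C_0|v-v_0|^2\le\tfrac12\nu|v-v_0|.$$
By Rouché's theorem, $g(u,\cdot)$ has exactly one root $\psi(u)$ within $2\varrho$ of $v_0$. This root is analytic in $u$ and lies within $\varrho/2$ of $v_0$. For real $u$ it is real, and the label changes across it.

Locate $v_0$ within $\varrho/2$, and use the interval of radius $\varrho$ around this estimate for further bisections. For a small dyadic $\omega>0$, compute $\hat v_i$ with
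$$|\hat v_i-\psi(i\omega)|\le\omega^{n+1},\qquad i=0,\dots,n.$$
Choose any polynomial $E$ of degree at most $D$, with coefficients at most $C$, such that
$$E(0,1)=1,\qquad|E(i\omega,\hat v_i)|\le C\omega^{n+1}\quad(0\le i\le n).$$
This linear system is feasible, because $g/g(0,1)$ satisfies it.

**Accuracy.** The function $f(u)=E(u,\psi(u))$ is analytic and bounded by $C$ on a disc of radius $1/C$. By Cauchy's estimates, its Taylor polynomial $T$ of degree $n$ satisfies $|T(i\omega)|\le C\omega^{n+1}$ for $0\le i\le n$. Interpolating $T(\omega\,\cdot)$ at $0,\dots,n$ gives $|f^{(i)}(0)|\le C\omega$ for all $i\le n$.

Since $\mathcal L=g_v\,d/du$ on the branch, it follows that $\|\Omega(v_0)E\|\le C\omega$. The singular value bound puts $E$ within $C\omega$ of a multiple of $g$. The conditions $E(0,1)=1$ and $g(0,1)\ge\gamma/2$ fix that multiple, so
$$\big|E(1,0)-g(1,0)/g(0,1)\big|\le C\omega.$$
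Take $\omega\le2^{-j}/C$. The bisections use $O(n^2\log(1/\omega))$ queries, with $O(n\log(1/\omega))$ bits per coordinate. ∎

**Proof of Theorem 3.** The polynomial $S$ is $2^{\operatorname{poly}(M)}$-Lipschitz on its domain. Draw $\tilde x_\pm$ uniformly from interior cubes of side $2^{-\operatorname{poly}(M)}$ near $x_\pm$, chosen so that the conditions before Lemma 5 hold. Put
$$c=S(\theta,\tilde x_+)\in[\gamma/2,2^M],\qquad S^\ast=S(\theta,\cdot)/c,\qquad e=\gamma2^{-M-2}.$$

Consider candidates $\widehat S=\lambda S(\theta',\cdot)$, with $\theta'\in[-1,1]^P$ and $0\le\lambda\le2/\gamma$. Call a candidate *bad* if $\sup_X|\widehat S-S^\ast|>e$. The difference has at most $4^M$ monomials, so for a bad candidate it has a coefficient of absolute value at least $e4^{-M}$. By Lemma 4 there is a known $e_1=2^{-\operatorname{poly}(M)}$ such that each bad candidate satisfies
$$|\widehat S(z)-S^\ast(z)|\ge e_1$$
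with probability at least $1/2$, for uniform $z\in X$.

Fix a grid of $2^{\operatorname{poly}(M)}$ candidates, fine enough that one is uniformly within $e_1/8$ of $S^\ast$. Draw $m=\operatorname{poly}(M)$ independent uniform points $z_i$. By a union bound, except with probability $\delta/2$, every bad grid candidate has error at least $e_1$ at some $z_i$.

Apply Lemma 4 to $\mathcal R$, drawing its auxiliary variables uniformly for the analysis. It has a nonzero integer coefficient, and all its arguments have densities at most $2^{\operatorname{poly}(M)}$. Except with probability $\delta/2$, we therefore have $|\mathcal R|\ge2^{-\operatorname{poly}(M)}$ for all $m$ points.

Round $\tilde x_\pm$ and the $z_i$ to sufficiently many bits, still $\operatorname{poly}(M)$, and define $c$ using the rounded point. By the Lipschitz bounds, this changes the preceding lower bounds by at most a factor of two. Lemma 5 now estimates each $S^\ast(z_i)$ within $e_1/8$.

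Select a grid candidate that matches all the estimates within $e_1/4$. One exists, and its error at every $z_i$ is at most $3e_1/8<e_1/2$. It is therefore not bad.

Set $\widehat X=\{x\in X:\widehat S(x)\ge3e\}$. If $S(\theta,x)\ge\gamma$, then $S^\ast(x)\ge4e$, so $x\in\widehat X$. If $x\in\widehat X$, then $S^\ast(x)\ge2e>0$. Finally, the defender outputs any trigger that sends at least a $\tau$ fraction of sources into $\widehat X$. ∎

**Proof of Proposition 2.** The score has degree $D=q^L$ in $x$. Using two parallel chains of units, the network realizes $\pi(x_1)+\pi(x_2)+c$, where $\pi$ is the $L$-fold composition of the activation.

Choose $c$ so that $-c$ is not a sum of two critical values of $\pi$. The affine plane curve is then smooth. It is also smooth at infinity, because $x_1^D+x_2^D$ has distinct linear factors. A smooth projective plane curve is irreducible, which proves admissibility.

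Each layer multiplies the total degree and the logarithm of the height by at most $q$, apart from additive terms polynomial in $q$ and the logarithms of the width, weight and coefficient bounds. This gives the bound on $M$.

For the last claim, use the code of Appendix A.5 and the scores
$$S_w(z_0,z)=z_0\big(0.8-\langle w,z\rangle/n\big).$$
Two squaring units realize this product. Let the source have $z_0=-1$, and let the trigger set $z$. The inputs $(\pm1,0)$ have scores $\pm0.8$, and the trigger $w$ has score $0.2$. Outside $C_w$, victim $w$ predicts the target exactly when $z_0>0$, and every working trigger lies in $C_w$. The counting argument of Theorem 2(b) gives the lower bound $(1-\delta)H-1$, with $H\ge e^{n/8}$. ∎
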